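# Joint Interference Mitigation and Data Recovery Near the Singleton Bound: Designed Matrices with Stable Polynomial-Time Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver takes $M$ linear measurements of a $K_S$-sparse information vector of length $N_S$. They are corrupted by interference that is $K_I$-sparse in a known orthonormal basis, and by noise with a known norm bound $\sigma$. Recovery of every such information vector requires $M\ge \min(2K_S,N_S)+2K_I$, even with unlimited computation. We show that a stable polynomial-time receiver can approach this limit if the measurement matrix of the information may be designed. For every fixed $\varepsilon>0$ and all large $N=N_S+M$, an excess of $\varepsilon N$ measurements gives error $O_\varepsilon(\sigma)$ for all supports, amplitudes and interference powers. With only $M\ge K_S+K_I+\varepsilon N$, nearly the count needed when the supports are known, the receiver returns a list of constant size containing an equally accurate estimate. It selects such an estimate with high probability when the signals are independent of the matrix. The construction is randomized, running time is counted in real arithmetic, and the constants are far too large for practical use.

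**Index Terms**—Compressive sensing, Interference mitigation, Singleton bound, List decoding

## I. INTRODUCTION

Impulsive interference is sparse in time, narrowband interference is sparse in frequency, and the data of a lightly loaded system is sparse as well. Liu, Lau and Kong [1] cast the separation of such signals as a sparse maximum likelihood estimation (MLE) problem with *individual sparsity levels* (ISLs) $K_S$ and $K_I$. They solve it by alternating between two copies of CoSaMP [2]. Their guarantee needs a restricted isometry constant of at most $0.1$, a good initial point and large amplitudes.

The sparse MLE itself needs much less. It works with about $2K_S+2K_I$ measurements, which is the Singleton bound for this problem. The benchmark of [1], least squares with known supports, works with $K_S+K_I$. We ask whether a receiver that is both tractable and robust to noise can operate at these limits.

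Each existing approach gives up something.

- Convex methods [3], [4] give up the measurement count. For any matrix, $l_1$ recovery of all $K$-sparse vectors of length $N$ needs order $K\log(N/K)$ measurements [5]. With Gaussian matrices, $l_1$ regression fails beyond a fraction $0.239$ of corrupted measurements [6], [7]. The real expander codes of [8] correct a small constant fraction.
- Algebraic methods use exactly $2K$ measurements [9], but their Vandermonde submatrices can be exponentially ill-conditioned [10].
- Spatial coupling [11], [12] efficiently attains the limits of [13], but for signals that are independent of the matrix and have a known empirical distribution.

In this paper, we show that none of these sacrifices is necessary when the sparsity is proportional to the dimension. For each fixed $\varepsilon$ and large $N$, we design a matrix with at most $K+\varepsilon N$ rows from which *every* $K$-sparse vector can be stably list-recovered in polynomial time (Theorem 1). For interference that is sparse in an orthonormal basis, this yields one receiver that comes within $\varepsilon N$ of both limits above (Theorem 2). To our knowledge, no earlier scheme is simultaneously near the Singleton bound, valid for all signals, polynomial-time, and stable with a dimension-free constant.

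There are three technical challenges.

- **Worst-Case Supports:** Optimal decoding is affordable only on small blocks, and an adversary can overload some blocks. Codes over large alphabets avoid this by splitting each symbol among many blocks [14], [15]. A real coordinate cannot be split by a linear map.
- **Local Ambiguity:** Near the limit, a block can have several sparse explanations, so the number of global combinations is exponential.
- **Unbounded Dynamic Range:** The error constant must not depend on the interference power.

To address the first, we connect each coordinate to several blocks with very different gains. For every support, some rescaling of rows and columns then makes the matrix nearly block diagonal with no overloaded block. The receiver never has to find this rescaling, because it alternates between local decoders that exchange low-dimensional *subspaces* instead of estimates. A spectral step reduces the subspaces to a short list, and repeated refinement handles the dynamic range.

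Several ingredients have antecedents. Scaling a matrix by the dual variables of an assignment problem is from [16], ascending prices are from [17], and unequal gains play the role of the offsets in ZigZag decoding [18]. Confining candidates to subspaces is in the spirit of subspace designs [19]. Gluing local lists on an expander follows [20], using the spectral ideas of [21], [22].

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_0$ counts nonzero entries, and $\sigma_r(\cdot)$ is the $r$-th largest singular value. The matrix $P_V$ is the orthogonal projector onto $V$, and $\operatorname{dist}(h,V)=\|h-P_Vh\|$. A vector is $K$-sparse if it has at most $K$ nonzero entries. A *constant*, including one hidden in $O(\cdot)$, may depend on $\varepsilon$ and on nothing else.

## II. SYSTEM MODEL

The received signal is
$$
y=\Phi x+n=\Phi_Sx_S+\Phi_Ix_I+n,\qquad \|n\|\le\sigma . \tag{1}
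$$
Here $\Phi_I\in\mathbb C^{M\times M}$ is a given unitary matrix, and $\Phi_S\in\mathbb C^{M\times N_S}$ is to be designed subject to $\|\Phi_S\|\le1$. Put $N=N_S+M$. A vector $z=(z_S,z_I)$ is *feasible* if $z_S$ is $K_S$-sparse and $z_I$ is $K_I$-sparse, where $1\le K_S\le N_S$ and $K_I\le M$. The true $x$ is feasible, and the receiver knows $\Phi,K_S,K_I$ and $\sigma>0$. The sparse MLE problem of [1], with the ISLs read as upper bounds, is
$$
\mathcal P:\quad \min_z\|y-\Phi z\|\quad\text{s.t. } z\text{ is feasible}.
$$

Recovery of $x_S$ for all feasible $x$ requires
$$
M\ge \min(2K_S,N_S)+2K_I. \tag{2}
$$
Otherwise, $\min(2K_S,N_S)$ columns of $\Phi_S$ and $\min(2K_I,M)$ columns of $\Phi_I$ are linearly dependent. The resulting null vector has a nonzero information part and is a difference of two feasible vectors. In the same way, $M\ge K_S+K_I$ is necessary even when both supports are known.

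We count exact real operations, and charge $O(N^3)$ for a singular value decomposition of order $O(N)$. We use three published results.

**Fact 1** (Expanders [23]). For every even $L\ge4$ and all sufficiently large $B$, one can construct in polynomial time an $L$-regular graph on $B$ vertices whose normalized adjacency matrix $\mathsf P$ satisfies $\|\mathsf P-\mathbf 1\mathbf 1^T/B\|\le2/\sqrt L$.

**Fact 2** (Gaussian Matrices and CoSaMP [5], [2, Theorem 4.1]). There are absolute $C_0,c_0>0$ such that the following holds. If $m\ge C_0k\log(eN/k)$, an $m\times N$ matrix $G$ with i.i.d. $\mathcal N(0,1/m)$ entries has restricted isometry constant $\delta_{4k}\le0.1$ with probability at least $1-2e^{-c_0m}$. In that case, $i$ iterations of CoSaMP applied to $Gh+e$ recover any $k$-sparse $h$ with error at most $2^{-i}\|h\|+15\|e\|$. If $m\le N$, then $\|G\|\le3\sqrt{N/m}$ with probability at least $1-e^{-N/2}$.

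**Fact 3** (Column Selection [24]). If $Y\in\mathbb R^{k\times N}$ has orthonormal rows and $k<M\le N$, one can find in polynomial time a submatrix $Y_I$ of $M$ columns with
$$
\sigma_k(Y_I)\ge\frac{1-\sqrt{k/M}}{1+\sqrt{N/M}}.
$$
This is dual-set sparsification applied to the columns of $Y$ and the standard basis.

## III. CONVENTIONAL CS RECOVERY NEAR THE DIMENSION LIMIT

We first treat compressive sensing (CS) of a single sparse vector. All quantities in this section are real.

**Theorem 1** (Stable List Recovery). *For every $\varepsilon\in(0,1)$ there are positive constants $C,c,\ell,N_0$ with the following property. For $N\ge N_0$ and $1\le K\le N$, a randomized polynomial-time procedure produces a matrix $A$ with $N$ columns and at most $K+\varepsilon N$ rows. With probability at least $1-e^{-cN}$, it satisfies $\|A\|\le1$ and:*

1. *$\|z\|\le C\|Az\|$ for every $K$-sparse $z$.*
2. *For every $y$ and $\sigma>0$, Algorithm LIST below returns at most $\ell$ vectors in $O(N^3\log(2+\|y\|/\sigma))$ operations. Every $K$-sparse $x$ with $\|y-Ax\|\le\sigma$ is within $C\sigma$ of one of them.*

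The proof occupies the rest of this section.

### A. Local Subspace Decoder

The building block is a decoder of constant size whose input and output are subspaces.

**Lemma 1** (Local Decoder). *Let $F_1(\omega),\dots,F_J(\omega)$ be $n_0\times k$ matrices whose entries are polynomials in $\omega\in\mathbb R^{n_\omega}$. Let $X_\omega$ be the union of their column spaces. Suppose that $d<m$, $d<r\le n_0$ and*
$$
(m-d)(r-d)>n_\omega+rk. \tag{3}
$$
*Then for almost every $G\in\mathbb R^{m\times n_0}$ there is $\Gamma<\infty$ with the following property. Given any $\omega$, any $\nu>0$ and any subspace $Z\subseteq\mathbb R^m$ with $\dim Z\le d$, a bounded number of operations yields a subspace $V=\operatorname{Dec}(G,X_\omega,Z)$ with $\dim V<r$ and*
$$
\operatorname{dist}(h,V)\le\Gamma\big(\operatorname{dist}(Gh,Z)+\nu\|h\|\big)\quad\text{for all }h\in X_\omega. \tag{4}
$$

*Proof:* Let $\mathcal V$ be the set of $r$-dimensional subspaces spanned by $r$ vectors from a common $X_\omega$. Identify subspaces with their projectors. Then $\mathcal V$ is a finite union of semialgebraic images of subsets of $\mathbb R^{n_\omega+rk}$. Hence $\mathcal V$ and its closure $\overline{\mathcal V}$ have dimension at most $n_\omega+rk$ [25].

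For a fixed $V'\in\overline{\mathcal V}$, the condition $\operatorname{rank}(GP_{V'})\le d$ has codimension $(m-d)(r-d)$ in $G$. By (3), the matrices satisfying it for some $V'\in\overline{\mathcal V}$ form a semialgebraic set of positive codimension. Fix $G$ outside this set. By compactness, $\sigma_{d+1}(GP_{V'})\ge\kappa>0$ on $\overline{\mathcal V}$. Since $P_ZGP_{V'}$ has rank at most $d$, every $V'\in\mathcal V$ contains a unit vector $v$ with
$$
\operatorname{dist}(Gv,Z)\ge\kappa. \tag{5}
$$

Define the Euclidean norm $|h|^2=\operatorname{dist}(Gh,Z)^2+\nu^2\|h\|^2$. Choose a $|\cdot|$-orthonormal basis of each of the $J$ column spaces, and collect all the basis vectors as the columns of a matrix $F$. Let $V$ be the span of the top $r-1$ left singular vectors of $F$. Every $h\in X_\omega$ equals $Fa$ for some $a$ with $\|a\|=|h|$. Therefore $\operatorname{dist}(h,V)\le\sigma_r(F)|h|$.

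It remains to bound $\sigma_r(F)$, which we may assume is positive. By the Cauchy–Binet formula, the matrix of the top $r$ right singular vectors has an $r\times r$ minor of modulus at least $2^{-Jk}$. The singular values of this submatrix are at most $1$, so they are all at least $2^{-Jk}$. The corresponding columns $F'$ of $F$ thus satisfy $\sigma_r(F')\ge2^{-Jk}\sigma_r(F)$.

These columns span a member of $\mathcal V$. Write the vector in (5) as $v=F'a$. Each column has $|\cdot|$-norm $1$, so $\kappa\le\|a\|_1\le\sqrt r/\sigma_r(F')$. Hence (4) holds with $\Gamma=2^{Jk}\sqrt r/\kappa$. ■

### B. Measurement Matrix Design

We fix constants in the following order. The order matters: the subspace dimensions are fixed before the block sizes, and the gain ratio $\tau$ comes last.

1. Take $\gamma\le\varepsilon/16$ with $1/\gamma$ an integer. Put $L=32/\gamma^3$, $\Delta=L/\gamma$ and $Q=L\Delta^L$.
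2. Take $\xi>0$ such that Fact 2 applies with $m=\gamma N$ and $k=\lceil\xi N\rceil$ for large $N$. Put $\alpha=\min(\gamma/340,\sqrt{\xi/80})$.
3. Take an integer $j_0$ with $2^{-j_0}\le\gamma\alpha^2/2$. Put $P=(j_0+1)\Delta$ and $T=2P+2$.
4. Put $d_0=0$, $r_t=5(1+Qd_t)/\gamma$ and $d_{t+1}=Lr_t$. Then put $d=d_T$, $r=4(d+1)/\gamma$ and $\ell_1=\lceil(3/\alpha^3)^r\rceil$.
5. Take a multiple $D$ of $2/\gamma$ with $2/\sqrt D\le\alpha^4/(2\ell_1^2)$.
6. Take a multiple $p\ge r$ of $D$ with $\gamma p/4\ge dD+1$. Put $q=\Delta^Lp$.

Padding $x$ with zeros to a length divisible by $q$ at most doubles $N$. We may therefore assume that $q$ divides $N$, provided that we use at most $K+8\gamma N$ rows. Let $\beta$ be the least multiple of $\gamma$ with $\beta N\ge K+\gamma N$, and put
$$
k=(\beta+3\gamma)q,\qquad m=(\beta+4\gamma)q\le2q.
$$

We use Lemma 1 in two ways.

*First use.* Let $X$ be the set of $k$-sparse vectors in $\mathbb R^{Lq}$, so $n_\omega=0$. The matrix has $m$ rows. For each $t<T$, the input dimension is $d'=1+Qd_t\le d\le\gamma q/2$, and the output bound is $r_t$. Condition (3) holds because
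$$
(m-d')(r_t-d')-r_tk\ge r_t\gamma q/2-2qd'>0.
$$

*Second use.* Split $\mathbb R^p$ into $D$ equal pieces. Let $\omega\in\mathbb R^{pd}$ list $d$ vectors in each piece. Let $X_\omega$ consist of the vectors that lie in the span of the listed vectors on all but at most $\gamma D/2$ pieces. This is a union of subspaces with $dD+\gamma p/2$ generators each. The matrix has $\gamma p$ rows, the input dimension is $1$, and the output bound is $r$. Condition (3) holds because
$$
(\gamma p-1)(r-1)-pd-r(dD+\gamma p/2)\ge r\gamma p/4-\gamma p-pd>0.
$$

Fix matrices $G_1,G_2$ of norm at most $1$ for these two uses, with a common $\Gamma\ge1$. We may take every $m$ columns of $G_1$ to be independent. After enlarging $\Gamma$,
$$
\|g\|\le\Gamma\|G_1g\|\quad\text{for all }g\in X. \tag{6}
$$
Only finitely many values of $\beta$ occur, so $\Gamma$ can be chosen to depend on $\varepsilon$ alone. Finally, put
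$$
\Lambda=\Gamma Q\sqrt L,\qquad \tau=\min\Big(\frac1{4\Lambda^2},\frac{\alpha^3}{11\Gamma}\Big),\qquad \nu=\frac{\tau^{P+1}}{2\Lambda}.
$$

The matrix has three layers.

**Layer 1.** Take an $L$-regular graph from Fact 1 on $B=N/q$ vertices, with neighborhoods $\mathcal N(v)$. Divide the coordinates into $B'=N/p$ *groups* of size $p$. Index them by all pairs $c=(v,w)$, where $v$ is a vertex and $w:\mathcal N(v)\to\{1,\dots,\Delta\}$ is any function. For $b\in\mathcal N(v)$, write $c\sim b$ and $w_{cb}=w(b)$. Each vertex $b$ is adjacent to $Q$ groups and takes the $m$ measurements
$$
(A_1x)_b=G_1\big(\tau^{w_{cb}}x_c\big)_{c\sim b}.
$$

**Layer 2.** Take a $D$-regular graph from Fact 1 whose $B'$ vertices are the groups. Split each group $c$ into $D$ equal *pieces* $(c,a)$, one for each neighbor $a$. The $D$ pieces addressed to $a$ form the *cell* $x^a\in\mathbb R^p$. The cells are a second partition of the coordinates. Put $(A_2x)^a=G_2x^a$.

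**Layer 3.** Let $A_3$ be a $\gamma N\times N$ Gaussian matrix. We condition on the two events in Fact 2, with sparsity $\lceil\xi N\rceil$. This is the only randomness.

The stacked matrix $A_0$ has $(\beta+6\gamma)N\le K+8\gamma N$ rows. Its norm is at most $\kappa_0=\sqrt L+1+3/\sqrt\gamma$. We set $A=A_0/\kappa_0$.

### C. Load Balancing for an Arbitrary Support

Assign an integer *price* $\pi_b\ge0$ to each vertex of Layer 1. The *cost* of a group is
$$
u_c=\min_{b\sim c}(w_{cb}+\pi_b),
$$
and $c$ *demands* every $b$ that attains this minimum. For a vector $h$, the *load* of $b$ is the sum of $\|h_c\|_0$ over the groups demanding $b$.

**Lemma 2** (Balancing). *If $\|h\|_0\le\beta N$, there are prices for which every load is at most $k$, and at most a fraction $2^{-j_0}$ of the groups have $u_c>P$.*

*Proof:* Fix any prices, a vertex $b$ and $v\in\mathcal N(b)$. Given the other values of $w$, at most one value of $w(b)$ makes $(v,w)$ demand both $b$ and another vertex. Such tied groups therefore contribute at most $Lq/\Delta=\gamma q$ to the load of $b$.

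Start from zero prices. While some load exceeds $k$, raise the price of one overloaded vertex by $1$. Groups that demanded only this vertex still demand it, so its load remains above $k-\gamma q$. Raising other prices cannot lower its load. Consequently, at all times, each vertex with a positive price has load above $k-2\gamma q=(\beta+\gamma)q$ from groups that demand it alone.

Let $U_j=\{b:\pi_b>j\Delta\}$. Counting nonzero entries gives
$$
|U_0|\le\frac{\beta B}{\beta+\gamma}\le(1-\gamma/2)B.
$$
Let $I_j=\{v:\mathcal N(v)\subseteq U_j\}$. The vector $(\mathsf P-\mathbf 1\mathbf 1^T/B)\mathbf 1_{U_j}$ is at least $\gamma/2$ on $I_j$. By Fact 1,
$$
|I_j|\le\frac{16|U_j|}{L\gamma^2}=\frac{\gamma|U_j|}{2}.
$$

If $(v,w)$ demands a vertex of $U_{j+1}$, every price in $\mathcal N(v)$ exceeds $j\Delta$, so $v\in I_j$. Each $v$ owns $q$ coordinates. Hence $\gamma q|U_{j+1}|\le q|I_j|$, which gives $|U_{j+1}|\le|U_j|/2$.

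Thus $|U_j|\le2^{-j}B$ at all times. The prices stay bounded, so the process stops with all loads at most $k$. Finally, $u_c>(j_0+1)\Delta$ implies $v\in I_{j_0}$, and $|I_{j_0}|\le2^{-j_0}B$. ■

The prices are used only in the analysis.

### D. Refinement Algorithm

The following algorithm halves the radius of a ball that contains $x$, at the cost of returning several centers.

*Algorithm REFINE* (input $y$, center $z$, radius $R$):

**Initialization:** Rescale the input so that $\rho:=2R/\sqrt\gamma$ equals $\sqrt{B'}$. Obtain $z'$ from $z$ by zeroing all entries of modulus at most $R/\sqrt{\gamma N}$. Form $s=\kappa_0(y-Az')$, with parts $s_b$, $s^a$ and $s_*$ for the three layers.

**Step 1:** Set $W_c^0=\{0\}$. For $t=0,\dots,T-1$, compute
$$
Z_b^t=\operatorname{span}(s_b)+G_1\Big(\bigoplus_{c\sim b}W_c^t\Big),\qquad V_b^t=\operatorname{Dec}(G_1,X,Z_b^t).
$$
Let $W_c^{t+1}$ be the sum, over $b\sim c$, of the projections of $V_b^t$ onto the coordinates of $c$. Put $W_c=W_c^T$.

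**Step 2:** For each cell $a$, let $\omega$ list generators of the restriction of $W_c$ to each piece $(c,a)$. Compute $V^a=\operatorname{Dec}(G_2,X_\omega,\operatorname{span}(s^a))$.

**Step 3:** In each $W_c$ and each $V^a$, take an $\alpha^2$-net of the ball of radius $1/\alpha$. Pad it by repetition to $\ell_1$ points, called *labels*. A label of $c$ and a label of $a$ *agree* if $(c,a)$ is a piece on which they differ by at most $\alpha/\sqrt D$ in norm. Let $\mathsf M$ have rows indexed by cell labels and columns indexed by group labels, with entry $1/D$ for agreement and $0$ otherwise.

Take the span of the left singular vectors of $\mathsf M$ with singular values above $\alpha^2$, and an $\alpha^2\rho$-net of its ball of radius $\ell_1\rho$. For each net point $\varphi$, form a vector $h'$ by choosing in each cell the label at which $\varphi$ is largest.

**Step 4:** For each $h'$, apply $\lceil\log_2(2/\alpha^2)\rceil$ iterations of CoSaMP to $s_*-A_3h'$, with sparsity $\lceil\xi N\rceil$, to obtain $h''$. Output all vectors $z'+h'+h''$, with the rescaling undone.

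By induction $\dim W_c^t\le d_t$, so all calls to Dec are valid. The next lemma bounds the number of outputs.

**Lemma 3** (Few Large Singular Values). *At most $2\ell_1^2/\alpha^4$ singular values of $\mathsf M$ exceed $\alpha^2$.*

*Proof:* We adapt an argument of [21]. Let $n'=B'\ell_1$ and $\bar{\mathsf P}=\mathsf P\otimes(\mathbf 1\mathbf 1^T/\ell_1)$, where $\mathsf P$ belongs to the graph of Layer 2. Then $0\le\mathsf M\le\ell_1\bar{\mathsf P}$ entrywise. Also $\|\bar{\mathsf P}\|=1$ and $\|\bar{\mathsf P}-\mathbf 1\mathbf 1^T/n'\|\le\lambda:=2/\sqrt D$.

Suppose that $j\ge1$ singular values exceed $\alpha^2$. Let $u_i,v_{i'}\in\mathbb R^j$ be the rows of the corresponding matrices of left and right singular vectors. Put $\hat u_i=u_iu_i^T/\|u_i\|$, or $0$ if $u_i=0$, and define $\hat v_{i'}$ likewise. By Cauchy–Schwarz,
$$
(\alpha^2j/\ell_1)^2\le\Big(\sum\bar{\mathsf P}_{ii'}|\langle u_i,v_{i'}\rangle|\Big)^2
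\le\Big(\sum\bar{\mathsf P}_{ii'}\|u_i\|\|v_{i'}\|\Big)\Big(\sum\bar{\mathsf P}_{ii'}\langle\hat u_i,\hat v_{i'}\rangle\Big).
$$
The first factor is at most $j$.

For any matrix $Y$ of Frobenius norm $1$, we have $\langle Y,\sum_i\hat u_i\rangle\le\sum_i\|Yu_i\|\le\sqrt{n'}$, because $\sum_iu_iu_i^T=I$. So $\|\sum_i\hat u_i\|_F\le\sqrt{n'}$. Moreover $\sum_i\|\hat u_i\|_F^2=j$. The same bounds hold for $\hat v$, so the second factor is at most $1+\lambda j$. Thus $\alpha^4j/\ell_1^2\le1+\lambda j$, and the choice of $D$ completes the proof. ■

**Lemma 4** (Conditioning and Refinement). *There are constants $C_1\ge1$ and $\ell_0$ such that:*

1. *$\|h\|\le C_1\|Ah\|$ whenever $\|h\|_0\le K+\gamma N$.*
2. *REFINE returns at most $\ell_0$ vectors in $O(N^3)$ operations. Every $K$-sparse $x$ with $\|x-z\|\le R$ and $\|y-Ax\|\le R/C_1$ is within $R/2$ of one of them.*

*Proof:* We begin with part 2. Lemma 3 bounds the number of outputs. The cost is dominated by one singular value decomposition and a constant number of CoSaMP iterations.

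Put $h=x-z'$. At most $\gamma N$ entries of $z$ outside the support of $x$ survive the thresholding. Hence $\|h\|_0\le\beta N$, and $\|h\|\le R+R/\sqrt\gamma\le\rho$. For $C_1\ge\kappa_0/\nu$, we have $s=A_0h+e$ with $\|e\|\le\nu\rho$. Take the prices of Lemma 2, and call a group *good* if $u_c\le P$.

*Analysis of Step 1.* Put $E_c^t=\tau^{u_c}\operatorname{dist}(h_c,W_c^t)$. Let $g_b\in\mathbb R^{Lq}$ equal $\tau^{w_{cb}}h_c$ on the groups that demand $b$, and zero on the others. Lemma 2 gives $g_b\in X$. By the definition of $Z_b^t$,
$$
\operatorname{dist}(G_1g_b,Z_b^t)\le\|e_b\|+\sum_{\substack{c'\sim b\\ c'\text{ does not demand }b}}\tau^{w_{c'b}}\operatorname{dist}(h_{c'},W_{c'}^t).
$$
Every group in this sum has $w_{c'b}+\pi_b\ge u_{c'}+1$. If $c$ demands $b$, then $\tau^{w_{cb}}\operatorname{dist}(h_c,W_c^{t+1})\le\operatorname{dist}(g_b,V_b^t)$. Apply (4) and multiply by $\tau^{\pi_b}\le1$ to obtain
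$$
E_c^{t+1}\le\Gamma\Big(\tau\sum_{c'\sim b}E_{c'}^t+\|e_b\|+\nu\|g_b\|\Big). \tag{7}
$$

Every group demands some vertex. Each vertex is adjacent to $Q$ groups, and each group to $L$ vertices. Summing squares in (7) therefore gives
$$
\|E^{t+1}\|\le\Lambda\big(\tau\|E^t\|+\|e\|+\nu\|h\|\big). \tag{8}
$$
Since $\Lambda\tau\le\sqrt\tau\le1/2$ and $\|E^0\|\le\rho$, it follows that
$$
\|E^T\|\le\tau^{T/2}\rho+4\Lambda\nu\rho=3\tau^{P+1}\rho.
$$
Consequently
$$
\sum_{c\text{ good}}\operatorname{dist}(h_c,W_c)^2\le(3\tau\rho)^2. \tag{9}
$$

*Analysis of Step 2.* Call a cell *good* if at most $\gamma D/2$ of its pieces come from groups that are not good. By Markov's inequality, all but a fraction $2^{1-j_0}/\gamma\le\alpha^2$ of the cells are good.

Replace $h_c$ by $P_{W_c}h_c$ in every good group. On a good cell $a$, the modified vector lies in the set $X_\omega$ of that cell. Let $\eta_a$ be its distance from $h^a$. By (9), $\sum_a\eta_a^2\le(3\tau\rho)^2$. By (4),
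$$
\operatorname{dist}(h^a,V^a)\le(1+2\Gamma)\eta_a+\Gamma\big(\|e^a\|+\nu\|h^a\|\big).
$$
Since $\nu\le\tau$, we conclude that
$$
\sum_{a\text{ good}}\operatorname{dist}(h^a,V^a)^2\le(11\Gamma\tau\rho)^2\le\alpha^6B'. \tag{10}
$$

*Analysis of Step 3.* Call a group or cell *captured* if its part of $h$ is within $2\alpha^2$ of one of its labels. Fix one such label as its *true label*. A group or cell is captured unless one of the following occurs:

- it is not good;
- its part of $h$ has norm above $1/\alpha$;
- it is good, but its part of $h$ is farther than $\alpha^2$ from its subspace.

By $\|h\|^2\le B'$, (9) and (10), each case affects at most a fraction $\alpha^2$ of the groups and of the cells.

A true label differs from $h$ by more than $\alpha/(2\sqrt D)$ on at most $16\alpha^2D$ pieces. Call a piece *faithful* if its group and cell are captured and both true labels are within $\alpha/(2\sqrt D)$ of $h$ on it. All but a fraction $2(3+16)\alpha^2=38\alpha^2$ of the pieces are faithful. The two true labels agree on every faithful piece.

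Let $f$ be the indicator vector of the true group labels. The entry $(\mathsf Mf)(a,i)$ is the fraction of the pieces of $a$ on which label $i$ agrees with a true group label. Hence
$$
\sum_a\max_i(\mathsf Mf)(a,i)\ge(1-38\alpha^2)B'.
$$
Since $\|f\|\le\rho$ and $\|\mathsf M\|\le\ell_1$, some net point satisfies $\|\varphi-\mathsf Mf\|\le2\alpha^2\rho$. Choosing labels by $\varphi$ instead of $\mathsf Mf$ lowers the sum by at most $2\sqrt{B'}\,\|\varphi-\mathsf Mf\|\le4\alpha^2B'$.

The resulting $h'$ agrees with a true group label on all but a fraction $42\alpha^2$ of the pieces. On those that are also faithful, $h'$ is within $3\alpha/(2\sqrt D)$ of $h$. Therefore
$$
h-h'=h_1+h_2,\qquad \|h_1\|_0\le80\alpha^2N\le\xi N,\qquad \|h_2\|\le1.5\alpha\rho,
$$
where $h_1$ and $h_2$ have disjoint supports.

*Analysis of Step 4.* We have $\|h_1\|\le\|h\|+\|h'\|\le2\rho/\alpha$. CoSaMP sees $A_3h_1$ with a perturbation of norm at most $(4.5/\sqrt\gamma+1)\alpha\rho$. By Fact 2,
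$$
\|h-h'-h''\|\le\frac{85\alpha\rho}{\sqrt\gamma}=\frac{170\alpha R}{\gamma}\le\frac R2.
$$
This proves part 2.

For part 1, take the prices of Lemma 2 for the given $h$, and put $E_c=\tau^{u_c}\|h_c\|$. Repeat the derivation of (7) and (8) with (6) in place of (4). This gives $\|E\|\le\Lambda\tau\|E\|+\Lambda\|A_1h\|$. Thus the restriction $h_{\rm g}$ of $h$ to the good groups satisfies
$$
\|h_{\rm g}\|\le2\Lambda\tau^{-P}\|A_1h\|.
$$
The remainder has at most $\xi N$ nonzero entries. The restricted isometry property of $A_3$ gives
$$
\|h-h_{\rm g}\|\le2\|A_3h\|+2\|A_3\|\,\|h_{\rm g}\|.
$$
Enlarging $C_1$ proves part 1. ■

### E. List Decoding Algorithm

Repeated refinement would make the list grow with the dynamic range. The next lemma allows us to prune it. Let $\mathcal S(\sigma)$ be the set of $K$-sparse $x$ with $\|y-Ax\|\le\sigma$.

**Lemma 5** (Packing Bound). *There is a constant $\ell$ such that, for all $y$ and $\sigma>0$, any finite $\mathcal F\subseteq\mathcal S(\sigma)$ with pairwise distances above $8C_1\sigma$ has at most $\ell$ elements.*

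*Proof:* Take distinct $x,x'\in\mathcal F$, and put $g=x-x'$ and $\delta=\|g\|$. Let $\Omega$ be the set of indices with $\sqrt N|g_i|>\delta/(4C_1)$. The part of $g$ outside $\Omega$ has norm at most $\delta/(4C_1)$. If $|\Omega|\le K+\gamma N$, Lemma 4 would give
$$
\delta\le C_1\Big(2\sigma+\frac\delta{4C_1}\Big)+\frac\delta4<\delta.
$$
So more than $\gamma N$ indices of $\Omega$ lie outside the support of $x'$, and $g_i=x_i$ at these indices. At most $\gamma N/2$ indices have $\sqrt N|g_i|>\delta\sqrt{2/\gamma}$. Hence at least $\gamma N/2$ entries of $x$ satisfy
$$
\frac\delta{4C_1}<\sqrt N|x_i|\le\delta\sqrt{2/\gamma}. \tag{11}
$$

The *scales* of $x$ in $\mathcal F$ are the integers $\lfloor\log_2\|x-x'\|\rfloor$ for $x'\in\mathcal F\setminus\{x\}$. A given entry of $x$ can satisfy (11) for only a constant number of scales. Each point therefore has at most a constant number $J_0$ of scales.

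We show by induction on $j$ that a subset of $\mathcal F$ in which every point has at most $j$ scales has at most $\ell_0^{4j}$ elements. For $j=0$, it has at most one element. Otherwise, we may assume that its diameter $\delta$ exceeds $8C_1\sigma$. Starting from one of its points with radius $\delta$, four rounds of REFINE cover it by $\ell_0^4$ balls of radius $\delta/16$. Every point of the subset is at distance at least $\delta/2$ from another one, and it loses that scale when we restrict to one ball. The induction hypothesis applies to each ball. Take $\ell=\ell_0^{4J_0}$. ■

*Algorithm LIST* (input $y$, $\sigma$):

**Initialization:** Set $\mathcal L=\{0\}$, $R=C_1(\|y\|+\sigma)$ and $t_0=\lceil\log_2(4+48C_1)\rceil$.

**Step 1:** Put $R'=2^{-t_0}R$. If $R'<C_1\sigma$, output $\mathcal L$ and stop.

**Step 2:** For the radii $R,R/2,\dots,2R'$ in turn, replace every member of $\mathcal L$ by its outputs under REFINE.

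**Step 3:** Replace each member by its best $K$-sparse approximation, and discard those outside $\mathcal S(3R')$. Keep a maximal subset with pairwise distances above $24C_1R'$. Halve $R$ and return to Step 1.

*Proof of Theorem 1:* Part 1 follows from Lemma 4. For part 2, we claim that at Step 1, $|\mathcal L|\le\ell$ and every $x\in\mathcal S(\sigma)$ is within $R$ of $\mathcal L$. Initially this follows from Lemma 4, part 1.

After Step 2, $x$ is within $R'$ of some member. The best $K$-sparse approximation of that member is within $2R'$ of $x$. Its residual is at most $2R'+\sigma\le3R'$, so it lies in $\mathcal S(3R')$. After pruning, $x$ is within $(2+24C_1)R'\le R/2$ of the list, and Lemma 5 bounds the size of the list. This proves the claim.

The algorithm stops after $O(\log(2+\|y\|/\sigma))$ passes, with $R<2^{t_0}C_1\sigma$. Each pass makes a constant number of calls to REFINE. ■

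## IV. JOINT INTERFERENCE MITIGATION AND DATA RECOVERY

### A. Design of the Information Matrix

In (1), the interference matrix is fixed, so we must bring $A$ into systematic form. Suppose that $K_0=\lfloor M-\varepsilon N\rfloor\ge1$. Take $A$ from Theorem 1 with sparsity $K_0$ and slack $\varepsilon/2$. It has at most $M-\varepsilon N/2$ rows.

Write $A=A'Y$, where the rows of $Y$ are an orthonormal basis of the row space of $A$. Apply Fact 3, and reorder the columns as $Y=[Y_S\ \ Y_I]$ and $A=[A_S\ \ A_I]$, where $Y_I$ has $M$ columns. Since $N/M\le1/\varepsilon$, the matrix $Y_I$ has full row rank and $\|Y_I^\dagger\|\le8\varepsilon^{-3/2}$.

Let $U$ consist of $m_H=\lceil\varepsilon N/2\rceil$ orthonormal vectors in the kernel of $Y_I$. Let $H$ be an independent $m_H\times N_S$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. It satisfies $\|H\|\le3$ with probability at least $1-e^{-N/2}$. Define
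$$
\Psi_S=Y_I^\dagger Y_S+UH,\qquad \kappa_1=8\varepsilon^{-3/2}+3,\qquad \Phi_S=\Phi_I\Psi_S/\kappa_1.
$$
Then $\|\Phi_S\|\le1$. The real matrix $\Psi=[\Psi_S\ \ I]$ satisfies
$$
A_I\Psi=A,\qquad \|A_I\|\le1,\qquad \|\Psi\|\le\kappa_1+1. \tag{12}
$$

### B. Recovery Algorithm and Its Guarantees

*Algorithm L-SMLE* (for approximately solving $\mathcal P$):

**Step 1:** Run LIST on the real and imaginary parts of $A_I\Phi_I^Hy$, with noise bound $\sigma$.

**Step 2:** Combine each pair of outputs into a complex vector, and multiply its information part by $\kappa_1$. Keep its $K_S$ largest information entries and its $K_I$ largest interference entries. Call the resulting list $\mathcal L$.

**Step 3:** Output $\mathcal L$ and the member $\hat x$ of $\mathcal L\cup\{0\}$ with the smallest residual $\|y-\Phi\hat x\|$.

**Theorem 2** (Recovery Near the Known-Support and Singleton Limits). *For every $\varepsilon\in(0,1)$ there are positive constants $C,c,\ell,N_0$ with the following property. Let $\Phi_I$ be unitary, let $N=N_S+M\ge N_0$, and suppose that*
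$$
M\ge K_S+K_I+\varepsilon N.
$$
*With probability at least $1-e^{-cN}$ over $\Phi_S$, L-SMLE uses $O(N^3\log(2+\|y\|/\sigma))$ operations and $|\mathcal L|\le\ell$ for all inputs, and the following hold simultaneously for all $\sigma>0$, all feasible $x$ and all $\|n\|\le\sigma$:*

1. *Some member of $\mathcal L$ is within $C\sigma$ of $x$.*
2. *The estimate $\hat x$ is feasible and $\|y-\Phi\hat x\|\le C\sigma$.*
3. *If $M\ge\min(2K_S,N_S)+2K_I+\varepsilon N$, then $\|\hat x-x\|\le C\sigma$.*

*Moreover, without the extra condition in part 3:*

4. *Fix $\sigma$ and a feasible $x$ before $\Phi_S$ is drawn. With probability at least $1-e^{-cN}$, we have $\|\hat x-x\|\le C\sigma$ for all $\|n\|\le\sigma$.*

*Proof:* Multiplying $y$ by $\Phi_I^H$ and dividing $x_S$ by $\kappa_1$ changes only the constants. We may therefore assume that $\Phi=\Psi$.

By (12), $\|A_Iy-Ax\|\le\sigma$. The real and imaginary parts of $x$ are $K_0$-sparse. By Theorem 1, one of the combined vectors in Step 2 is within $O(\sigma)$ of $x$. The truncation maps it to a nearest feasible vector, which at most doubles its distance from $x$. This proves part 1. Part 2 follows because $\|\Psi\|=O(1)$. In particular,
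$$
\|A(\hat x-x)\|\le\|\Psi(\hat x-x)\|\le C'\sigma \tag{13}
$$
for a constant $C'$.

Under the condition of part 3, the difference $\hat x-x$ is $K_0$-sparse. Theorem 1, part 1, applied to its real and imaginary parts, gives $\|\hat x-x\|=O(\sigma)$.

For part 4, we treat the real part; the imaginary part is identical. Condition on $A$. Consider the list that LIST returns for the input $A\operatorname{Re}x$ and the noise bound $C'\sigma$. This list does not depend on $H$. By (13) and Theorem 1, $\operatorname{Re}\hat x$ is within $O(\sigma)$ of one of its members, whatever the noise is.

For a member $z$, put $g=z-\operatorname{Re}x$. Since $U^TY_I^\dagger=0$,
$$
U^T\Psi g=Hg_S+U^Tg_I.
$$
Shifting a centered Gaussian vector cannot increase the probability of a centered ball. The chi-squared lower tail therefore gives
$$
\|\Psi g\|\ge\tfrac12\sqrt\varepsilon\,\|g_S\|
$$
except with probability $e^{-m_H/16}$. Take a union bound over the constant number of members.

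Since $\|g_I\|\le\|\Psi g\|+\kappa_1\|g_S\|$, every member then satisfies $\|g\|=O(\|\Psi g\|)$. For the member near $\operatorname{Re}\hat x$, (13) gives $\|\Psi g\|=O(\sigma)$. Hence $\|\operatorname{Re}(\hat x-x)\|=O(\sigma)$. ■

*Remark 1.* Suppose that part 3 or part 4 applies, and that $x$ has exactly $K_S$ and $K_I$ nonzero entries, all of modulus above $C\sigma$. Then $\hat x$ has the support of $x$. A final least squares step reproduces the known-support benchmark of [1] exactly, with no initial point.

The slack $\varepsilon N$ is unsuitable when $N_S$ is much larger than $M$. In that case, compressing first retains the optimal coefficient of $K_I$.

**Corollary 1** (Long Information Vectors). *There is an absolute constant $C_2$ such that the following holds for every $\varepsilon\in(0,1)$, all sufficiently large $M$ and every unitary $\Phi_I$. If*
$$
(1-\varepsilon)M\ge2K_I+C_2K_S\log(eN_S/K_S),
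$$
*then there are a matrix $\Phi_S$ and a polynomial-time receiver that recover $x_S$ with error $O(\sigma)$ for all feasible $x$ and all $\|n\|\le\sigma$. Here the normalization $\|\Phi_S\|\le1$ is replaced by $\|\Phi_Sz\|\le1.1\|z\|$ for $K_S$-sparse $z$.*

*Proof:* By Fact 2, there is a matrix $G$ with $m_0\le C_2K_S\log(eN_S/K_S)$ rows and $\delta_{4K_S}\le0.1$. Treat $Gx_S$ as a dense information vector of length $m_0$. Since $m_0+M\le2M$, Theorem 2, part 3, applies with slack $\varepsilon/2$. It recovers $Gx_S$ with error $O(\sigma)$. Then $O(\log(2+\|y\|/\sigma))$ iterations of CoSaMP recover $x_S$ with error $O(\sigma)$. ■

## V. COMPARISON WITH BASELINES

The table compares methods for $K$-sparse vectors when $K/N$ is fixed and small. "Stable" means that the noise amplification stays bounded as $N$ grows.

| Method | Measurements | Signals covered | Stable | Polynomial time |
|---|---|---|---|---|
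| Least squares, known support | $K+\varepsilon N$ | all | yes | yes |
| Exhaustive sparse MLE | $2K+\varepsilon N$ | all | yes | no |
| Algebraic decoding [9] | $2K$ | all | no | yes |
| $l_1$ minimization, CoSaMP [2], [3] | order $K\log(N/K)$ | all | yes | yes |
| Spatial coupling [12] | $K+\varepsilon N$ | fixed, known distribution | yes | yes |
| This paper, one estimate | $2K+\varepsilon N$ | all | yes | yes |
| This paper, constant-size list | $K+\varepsilon N$ | all | yes | yes |
| This paper, one estimate | $K+\varepsilon N$ | any fixed signal | yes | yes |

Taking $K_S=N_S$ and $\Phi_I=I$ in Theorem 2 gives real linear codes of every rate $R=N_S/M\in(0,1)$. They stably correct a fraction $(1-R)/2-\varepsilon$ of adversarial gross errors in polynomial time. By (2), the fraction $(1-R)/2$ cannot be exceeded.

Corollary 1 tolerates any fixed fraction below $1/2$ of corrupted measurements, with $O(K_S\log(eN_S/K_S))$ measurements. Karmalkar and Price [7] asked whether polynomial time can reach this fraction. Their question concerns Gaussian matrices, whereas our result concerns designed ones.

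We report no simulations. The block sizes grow as iterated exponentials of $1/\varepsilon$, and $\Gamma$ comes from a compactness argument and is not estimated. The construction is therefore not a practical receiver.

## VI. CONCLUSION

Suppose that the information matrix can be designed and the interference is sparse in an orthonormal basis. Then, for any fixed $\varepsilon$ and large $N$, requiring both polynomial time and stability costs at most $\varepsilon N$ measurements beyond the Singleton bound. Ignorance of the supports also costs at most $\varepsilon N$ measurements, provided that a short list is acceptable or the signals are independent of the matrix. It remains open to obtain moderate constants, to make the last layer deterministic, and to treat overcomplete interference dictionaries.

## REFERENCES

[1] A. Liu, V. Lau, and X. Kong, "A sparse MLE approach for joint interference mitigation and data recovery."

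[2] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, 2009.

[3] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

[4] C. Studer, P. Kuppinger, G. Pope, and H. Bölcskei, "Recovery of sparsely corrupted signals," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[5] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013, ch. 9–10.

[6] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[7] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055.

[8] V. Guruswami, J. Lee, and A. Wigderson, "Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals," in *Proc. RANDOM*, 2008.

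[9] M. Akçakaya and V. Tarokh, "A frame construction and a universal distortion bound for sparse representations," *IEEE Trans. Signal Process.*, vol. 56, no. 6, 2008.

[10] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. STOC*, 2015.

[11] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[12] D. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[13] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[14] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," in *Proc. FOCS*, 1995.

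[15] V. Guruswami and P. Indyk, "Linear-time encodable/decodable codes with near-optimal rate," *IEEE Trans. Inf. Theory*, vol. 51, no. 10, 2005.

[16] M. Olschowka and A. Neumaier, "A new pivoting strategy for Gaussian elimination," *Linear Algebra Appl.*, vol. 240, 1996.

[17] G. Demange, D. Gale, and M. Sotomayor, "Multi-item auctions," *J. Political Economy*, vol. 94, no. 4, 1986.

[18] S. Gollakota and D. Katabi, "ZigZag decoding: Combating hidden terminals in wireless networks," in *Proc. SIGCOMM*, 2008.

[19] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, no. 2, 2016.

[20] S. Srivastava and M. Tulsiani, "List decoding expander-based codes up to capacity in near-linear time," in *Proc. FOCS*, 2025.

[21] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[22] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, no. 5, 2015.

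[23] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021.

[24] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," *SIAM J. Comput.*, vol. 43, no. 2, 2014.

[25] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, ch. 2 and 9.
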